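\documentclass[aps,prl,preprint]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\stm}[1]{\medskip\noindent{\bf #1.}\ }
\newcommand{\pf}[1]{\smallskip\noindent{\it #1.}\ }
\newcommand{\qd}{\hfill$\square$\medskip}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ep}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\bchi}{\boldsymbol{\chi}}
\newcommand{\btau}{\boldsymbol{\tau}}
\begin{document}
\title{The storage capacity of an oscillator associative memory\\
near a first-order synchronization threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Oscillators with Hebbian couplings and scattered natural frequencies form a frustrated system out of equilibrium, and the existing theories of its storage capacity disagree. We determine the capacity rigorously, to leading order in the distance $\ep$ from the synchronization threshold, for every symmetric bimodal frequency density that is analytic in a strip and decays exponentially. It is $m_0^2\ep^2/2q$, where $m_0$ is the overlap and $q$ the Edwards--Anderson parameter at the threshold. Below this loading rate, the noiseless network prepared in a retrieval state stays there up to time $\ep^{-1+\kappa}$ for any $\kappa>0$, far beyond its relaxation time $\ep^{-1/2}$. Above it, the retrieval state breaks up in a time of order $\ep^{-1/2}$. The theory of Aonishi, Kurata and Okada lacks the factor $q$ and underestimates the capacity by a ratio that can be arbitrarily large. For symmetric unimodal densities of the same regularity, including the Gaussian, we prove that the static crosstalk at small loading carries the same factor.
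\end{abstract}
\maketitle

The first question about an associative memory is how many patterns it can store. When the network has an energy function, this is a problem of equilibrium statistical mechanics. A network of oscillators with scattered natural frequencies has no energy that is bounded below. Part of the population drifts forever, and it acts on the rest through the same random couplings that hold the memories. In this paper we compute the capacity of such a network from its equations of motion, near the point where synchronization is lost.

Two classical theories lie behind the problem. Kuramoto \cite{kuramoto} treated uniformly coupled oscillators with scattered frequencies by a self-consistent mean field. Cook \cite{cook} treated Hebbian couplings between identical oscillators by the replica method. Aonishi, Kurata and Okada \cite{ako} joined the two through the self-consistent signal-to-noise analysis \cite{scsna}. In their equations every oscillator, locked or drifting, contributes with unit weight to the static crosstalk from the patterns that are not being recalled. Yamana, Shiino and Yoshioka \cite{ysy}, working with binary patterns, discarded the drifting oscillators instead. Yoshioka and Shiino \cite{ys} weighted each oscillator by its time-averaged output. To do so they replaced the fluctuating local fields by their averages and assumed the form of the reaction term. All three theories are heuristic, and each was reported to agree with simulations.

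Rigorous work has dealt with the two limits separately. For the Hopfield model there are bounds on the capacity \cite{newman}, including a lower bound of the predicted order near the critical temperature \cite{bg}. These rest on the energy function. For uniform coupling, the partially locked states are understood through their spectrum \cite{ms} and through Landau damping \cite{dfg}, and the bifurcations for a pair of Lorentzians are known \cite{martens}. We know of no earlier rigorous determination of the capacity when the frequencies are scattered.

Here we treat bimodal frequency densities, for which the synchronized state disappears in a saddle-node bifurcation. We derive closed equations for the order parameters near this point and obtain matching upper and lower bounds on the capacity. The result confirms the weight proposed in Ref.~\cite{ys} and refutes that of Ref.~\cite{ako}.

We consider the model of Ref.~\cite{ako}. With $s_j=e^{i\phi_j}$ and $j=1,\dots,N$, it reads
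\begin{equation}
\frac{d\phi_j}{dt}=\omega_j+\im(h_j\bar s_j),\qquad
h_j=K\sum_{\mu=1}^{p}\xi_j^\mu m^\mu,\qquad
m^\mu=\frac1N\sum_{l=1}^N\bar\xi_l^\mu s_l .
\label{model}
\end{equation}
The $\xi_j^\mu$ are independent and uniform on the unit circle, $p=\lfloor\alpha N\rfloor$, and the $\omega_j$ are drawn independently from a density $g$. Raising $K$ is the same as narrowing $g$, up to the unit of time. We write $m=(m^\mu)\in\C^p$, and $e_1$ for the first basis vector. ``With high probability'' means with probability tending to one as $N\to\infty$, all other parameters being fixed.

We assume throughout that $g$ is even, and that for some $\eta>0$ it is holomorphic on the strip $|\im\omega|\le\eta$ with $|g(\omega)|\le Ce^{-\eta|\re\omega|}$ there. We also assume that $g$ increases on $(0,\omega_0)$ and decreases on $(\omega_0,\infty)$. It is {\it bimodal} if $\omega_0>0$ and {\it unimodal} if $\omega_0=0$. Every symmetric mixture of two Gaussians is covered.

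In a constant field $h$, an oscillator that is stably locked or drifting has the time-averaged output
\begin{equation}
F(h,\omega)=\frac{h}{\zeta+\Lambda},\qquad \zeta=-i\omega,\qquad \Lambda=\sqrt{\zeta^2+|h|^2}.
\end{equation}
Here $\re\Lambda>0$ for $\im\omega>0$, and boundary values are taken for real $\omega$. The average over the frequencies is Kuramoto's function
\begin{equation}
X(h)=\int g(\omega)F(h,\omega)\,d\omega=h\int_{-1}^1g(|h|y)\sqrt{1-y^2}\,dy ,
\end{equation}
which is smooth, bounded by one and Lipschitz on $\C$.

For bimodal $g$, Lemma 1 below shows that $X(r)/r$ has a unique, nondegenerate maximum at some $r=m_0>0$. We choose the unit of frequency so that this maximum equals one. The synchronization threshold is then $K=1$, and
\[
X(m_0)=m_0,\qquad X'(m_0)=1,\qquad c:=-X''(m_0)/2>0 .
\]
For unimodal $g$ with $\pi g(0)/2>1$, we let $m_0$ be the positive root of $X(r)=r$. In both cases the Edwards--Anderson parameter is
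\begin{equation}
q=\int g|F(m_0,\omega)|^2d\omega
=\int_{|\omega|<m_0}g\,d\omega+\int_{|\omega|>m_0}g\,
\frac{\big(|\omega|-\sqrt{\omega^2-m_0^2}\big)^2}{m_0^2}\,d\omega<1 .
\end{equation}

The network is started at a time $-t_s$, with $0\le t_s\le\alpha^{-1/8}$. The initial phases are arbitrary: they may depend on the patterns, but not on the frequencies. For $t<0$ the field $h_j$ is replaced by a stimulus $m_1\xi_j^1$, with $0\le m_1\le2$, and from $t=0$ on Eq.~(\ref{model}) holds. When $t_s=\alpha^{-1/8}$ we say that pattern 1 is {\it presented with strength $m_1$}.

Our analysis has three steps.
\begin{itemize}
\item We find the mean response of one oscillator to an arbitrary time-dependent field, by continuing its frequency into the complex plane.
\item We show that the network follows this mean response, apart from a frozen random force. The estimate is uniform over all paths that the overlaps can take, so no assumption about the reaction term is needed.
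\item We eliminate the fast modes and solve the remaining equations.
\end{itemize}
For bimodal $g$ and $K=1+\ep$, put $u=K|m^1|-m_0$, and let $z\in\C^{p-1}$ collect the $Km^\mu$ with $\mu\ge2$, their phases measured from that of $m^1$. Up to errors controlled below, the order parameters obey
\begin{equation}
\tau_\parallel\frac{du}{dt}=\ep m_0-c\Big(u^2+\frac{\|z\|^2}2\Big),\qquad
\tau_0\frac{dz}{dt}=f-cuz .
\label{ope}
\end{equation}
The constants $\tau_\parallel,\tau_0$ are positive, and $f$ is a fixed random vector with $\|f\|^2\to\alpha q$. These equations have a fixed point exactly when $2\|f\|^2\le m_0^2\ep^2$. The curvature $c$ drops out, and we obtain the capacity
\begin{equation}
\alpha_c\simeq\frac{m_0^2}{2q}\,\ep^2 .
\label{cap}
\end{equation}
The precise statement is as follows.

\stm{Theorem 1}{\it Let $g$ be bimodal and normalized as above. Fix $a>0$ and $0<\kappa<1/2$. Put $K=1+\ep$, $\alpha=a\ep^2$, $T=\ep^{-1+\kappa}$ and $a_c=m_0^2/2q$.

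(a) Let $a<a_c$, $\theta>0$ and $u_0\ge\sqrt{m_0/c}$, and present pattern 1 with strength $m_0+u_0\sqrt\ep$. There is a constant $C$ such that for all small $\ep$, with high probability, $|m^1(t)|\ge m_0$ on $[0,T]$, and
\[
\Big|\,|m^1(t)|-m_0-u_*\sqrt\ep\,\Big|\le\theta\sqrt\ep,\qquad
\Big|\sum_{\mu\ge2}|m^\mu(t)|^2-Q_*\ep\Big|\le\theta\ep
\]
for $C\ep^{-1/2}\le t\le T$. Here $u_*>0$ and
\[
u_*^2=\frac{m_0}{2c}\Big(1+\sqrt{1-a/a_c}\Big),\qquad
Q_*=\frac{m_0}{c}\Big(1-\sqrt{1-a/a_c}\Big).
\]

(b) Let $a>a_c$. There are $\delta,C>0$ such that for all small $\ep$, and for any initial phases and stimulus allowed above, the following holds with high probability. There is no interval of length $C\ep^{-1/2}$ in $[0,T]$ on which $\|m(t)-m_0e^{i\psi}e_1\|\le\delta$ with a fixed $\psi$. If the pattern is presented as in (a), then $|m^1(t)|\le m_0-\delta$ at some time $t\le C\ep^{-1/2}$, with $\delta$ and $C$ now allowed to depend on $u_0$.}

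\medskip
The choice $u_0=\sqrt{m_0/c}$ prepares Kuramoto's stable state, to leading order. The drop $\delta$ in (b) does not shrink with $\ep$. The factor $q$ also appears away from the threshold, for the Gaussian density among others.

\stm{Theorem 2}{\it Let $g$ be unimodal with $\pi g(0)/2>1$, let $K=1$, and present pattern 1 with strength $m_0$. Put $U=(1+X'(m_0))/2<1$ and $L=\alpha^{-1/5}$. For every $\theta>0$ and all small $\alpha$, with high probability, $\|m(t)-m_0e_1\|\le\theta$ on $[0,L]$ and
\[
\bigg|\sum_{\mu\ge2}\Big|\frac1L\int_0^Lm^\mu dt\Big|^2-\frac{\alpha q}{(1-U)^2}\bigg|\le\theta\alpha .
\]}

Let us compare these results with the earlier theories. In our units, the equations of Ref.~\cite{ako} are
\[
m_0+u=K\,\E X(m_0+u+Z),\qquad U=K\,\E\,\partial_hX(m_0+u+Z),
\]
where $Z$ is a complex Gaussian of variance $Q=K^2\alpha/(1-U)^2$. Theorem 2 shows that at small loading this variance is too large by the factor $1/q$, for every Gaussian width below the critical one. For bimodal $g$,
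\begin{equation}
X(m_0+y)=m_0+y-c(\re y)^2+O(|y|^3),\qquad y\in\C .
\label{taylor}
\end{equation}
Near the threshold their equations therefore reduce to $\ep m_0=c(u^2+Q/2)$ and $\alpha=c^2u^2Q$. The predicted capacity is $m_0^2\ep^2/2$, which is $q$ times the true one. The same expansion of the equations of Ref.~\cite{ys} gives Eq.~(\ref{cap}). Discarding the drifting oscillators would omit the second integral in $q$ and overestimate the capacity.

The discrepancy is unbounded. Take two Gaussians whose separation decreases to the value at which the mixture becomes unimodal. The limit of $X(r)/r$ is strictly decreasing, so $m_0\to0$. Since $|F|\le\min\{1,m_0/|\omega|\}$, we have $q\le Cm_0\to0$.

We now give the proofs. Constants may depend on $g,a,\kappa,u_0$, but not on $N$ or $\ep$. For Theorem 2 we put $\ep=\sqrt\alpha$, $a=1$ and $\kappa=2/5$, and keep $K=1$. Lemmas 1--5 apply to both theorems.

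The linear response at $h=m_0$ is described by the kernels
\begin{equation}
\chi_{\parallel}(t)=\frac12\int g\,(1-F^2)e^{-\Lambda t}d\omega,\quad
\chi_{\perp}(t)=\frac12\int g\,(1+F^2)e^{-\Lambda t}d\omega,\quad
\chi_0=\frac{\chi_\parallel+\chi_\perp}2 .
\end{equation}
We integrate along $\im\omega=\eta$. There $\re\Lambda\ge\eta$, because $\Lambda-\zeta=|h|^2/(\zeta+\Lambda)$. The kernels are thus $O(e^{-\eta t})$, and they are real because $g$ is even. The first two appear in Refs.~\cite{ms,dfg}, where their stability is shown for unimodal $g$. The third governs the other patterns. The identities
\[
(1-F^2)/2=\zeta F/m_0,\qquad (1+F^2)/2=\Lambda F/m_0
\]
show that the Laplace transforms satisfy $\hat\chi_\parallel(0)=X'(m_0)$ and $\hat\chi_\perp(0)=1$.

\stm{Lemma 1}{\it (i) If $g$ is bimodal, $X(r)/r$ has exactly one critical point in $r>0$. It is a nondegenerate maximum and lies beyond $\omega_0$. If $g$ is unimodal, $X(r)/r$ has negative derivative.

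(ii) For each of the three kernels, write $\hat\chi(\lambda)=\hat\chi(0)-\lambda\Theta(\lambda)$. Then $\re\Theta(\lambda)>0$ for $\re\lambda\ge0$.}

\pf{Proof}(i) We have $(X/r)'=2I(r)/r^3$, where $I(r)=\int_0^rg'(\omega)\,\omega\sqrt{r^2-\omega^2}\,d\omega$. This is negative for unimodal $g$. For bimodal $g$ it is positive on $(0,\omega_0]$, and it has a zero because $X/r\to0$. At any zero,
\[
I'(r)=r\int_0^rg'(\omega)\,\omega\sqrt{r^2-\omega^2}
\Big(\frac1{r^2-\omega^2}-\frac1{r^2-\omega_0^2}\Big)d\omega<0 .
\]
Hence the zero is unique and simple.

(ii) It suffices to treat $\chi_\perp$ and $\chi_\parallel$. Let $\re\lambda>0$. Then $\Theta=\int g\mathcal R\,d\omega$, with
\[
\mathcal R=\frac{F}{m_0(\lambda+\Lambda)}\quad\text{or}\quad
\mathcal R=\frac{\zeta F}{m_0\Lambda(\lambda+\Lambda)},
\]
respectively. The function $\mathcal R$ is holomorphic in the upper half plane and $O(|\omega|^{-2})$ at infinity, with at most inverse square-root singularities at $\pm m_0$. We may therefore integrate along the real axis, and $\int\mathcal R\,d\omega=0$. Put $\Phi(\omega)=\frac12m_0^2\re\int_{-\omega}^{\omega}\mathcal R$, so that $\frac12m_0^2\re\Theta=-\int_0^\infty g'\Phi$.

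For $0<\omega<m_0$, the ratio $\Phi'/\Lambda^2$ equals
\[
\frac{1+\re\lambda/\Lambda}{|\lambda+\Lambda|^2}\quad\text{or}\quad
\frac{\omega^2}{\Lambda^2}\,\frac{1+\re\lambda/\Lambda}{|\lambda+\Lambda|^2}.
\]
Both are positive and increasing in $\omega$. Hence $\Phi/\int_0^\omega\Lambda^2$ increases. Let $\Psi=\omega\sqrt{(m_0^2-\omega^2)_+}$. The ratio $\Psi^{-1}\int_0^\omega\Lambda^2=(m_0^2-\omega^2/3)/\sqrt{m_0^2-\omega^2}$ also increases. So $\Phi/\Psi$ is strictly increasing on $(0,m_0)$.

For $\omega>m_0$, put $\Omega=\sqrt{\omega^2-m_0^2}$. Then $\Phi'$ is $-\re(\lambda^2+\Omega^2)^{-1}$ times the positive factor $(\omega-\Omega)\Omega$ or $(\omega-\Omega)\omega$. It changes sign at most once, from positive to negative. Since $\Phi(m_0)>0$ and $\Phi(\infty)=0$, we get $\Phi\ge0$.

In the bimodal case let $b=(\Phi/\Psi)(\omega_0)$, and recall that $\int_0^\infty g'\Psi=I(m_0)=0$. In the unimodal case let $b=0$. In both cases
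\[
\tfrac12m_0^2\re\Theta=\int_0^\infty(-g')(\Phi-b\Psi)\,d\omega,
\]
and the integrand is nonnegative. The contribution of a fixed closed interval inside $(\omega_0,m_0)$ is continuous and strictly positive up to $\re\lambda=0$. As $\Theta$ is continuous there too, the claim follows.\qd

In particular, $\tau=\Theta(0)=\int_0^\infty t\chi\,dt$ is positive for each kernel. This defines $\tau_\parallel$, $\tau_\perp$ and $\tau_0$. Since $\hat\chi(0)\le1$, the function $1-\hat\chi$ has no zero in $\re\lambda\ge0$, except for a simple zero at the origin when $\hat\chi(0)=1$. As $\hat\chi\to0$ at infinity, the same is true in a slightly larger half plane. There $\hat\chi/(1-\hat\chi)$, with its pole subtracted, belongs to the Hardy space $H^2$. By the Paley--Wiener theorem, a function $y$ that vanishes in the far past and solves $y-\chi*y=n$ satisfies
\begin{equation}
y(t)=n(t)+\frac1\tau\int_{-\infty}^tn+(\varrho*n)(t),\qquad
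\int_0^\infty e^{\eta't}|\varrho(t)|\,dt<\infty,
\label{res}
\end{equation}
for some $\eta'>0$. The middle term is absent when $\hat\chi(0)<1$.

Next we consider a single oscillator in a prescribed bounded field $h(t)$:
\begin{equation}
\frac{ds}{dt}=i\omega s+\frac{h-\bar hs^2}2,\qquad
\frac{d|s|^2}{dt}=-2(\im\omega)|s|^2+\re(\bar hs)(1-|s|^2).
\label{ric}
\end{equation}
Let the initial value lie on the unit circle and be independent of $\omega$. Then $s$ is holomorphic in $\omega$ and bounded by one in the upper half plane, as in the work of Ott and Antonsen \cite{oa}. The mean response $A(t)=\int g\,s(t)\,d\omega$ can thus be computed along $\im\omega=\eta$. Part (ii) of the next lemma uses an idea of Johnson and Moser \cite{jm}, that the rotation number is the imaginary part of a holomorphic function.

\stm{Lemma 2}{\it (i) Suppose the initial time is at most $t-\ell$. Put $y=h(t)-m_0$, $k(r)=h(t-r)-h(t)$ and $D=\int_0^\ell|k|\,dr$. Then
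\[
A(t)=X(h(t))+\int_0^\ell(\chi_\parallel\re k+i\chi_\perp\im k)\,dr
+O\big(e^{-\eta\ell}+D\min\{1,D+|y|\}+{\bf1}_{|y|>1}\big).
\]

(ii) Let $J$ be a time interval of length $L$, and let $Y=\int_J|h-m_0|\,dt$. Then
\[
\int g(\omega)\Big|\int_J\big(s-F(m_0,\omega)\big)dt\Big|^2d\omega\le C(1+Y)^2\log(2+L).
\]

(iii) Let $\tilde s=e^{i\tilde\phi(t;\omega)}$ evolve from the same initial value in a field $\tilde h$, and put
\[
\Gamma(t,\omega)=\min\{2,\ \tilde\phi(t;\omega+4d)-\tilde\phi(t;\omega-4d)+d\}.
\]
Then $\int g\Gamma\,d\omega\le d+Cd\int(1+|\tilde h|)\,dt$. Suppose that time is divided into steps of length at most $1/2$, and that on each step $\int|\tilde h|\le1/2$ and the mean of $|h-\tilde h|$ is at most $d$. Then $|s-\tilde s|\le\Gamma$.}

\pf{Proof}(i) If $|y|>1$ the error is at most $C(1+D)$, which is enough. Otherwise fix a constant $h_0$ with $|h_0|\le2$, let $\im\omega=\eta$, and evaluate $F$ and $\Lambda$ at $h_0$. Since $F$ is a stationary solution of Eq.~(\ref{ric}) and $\re(\bar h_0F)\ge0$, we have $\eta|F|\le1-|F|^2$. Thus $|F|$ is bounded away from one. Put
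\[
v=\frac{s-F}{B},\qquad B=1+\frac{\bar h_0(s-F)}{2\Lambda}=\frac{\Lambda+\zeta+\bar h_0s}{2\Lambda}.
\]
Because $|\Lambda|\le|\Lambda+\zeta|$, we have $(1-|F|)/2\le|B|\le C$. With $k=h-h_0$, a direct computation gives
\[
\frac{dv}{dt}=-\Lambda v+\frac{k-\bar ks^2}{2B^2}
=-\Lambda v+\frac{k-F^2\bar k}2+O(|k||v|).
\]
It follows that, for $t_a\le t$,
\begin{equation}
|v(t)|\le Ce^{-\eta(t-t_a)}+C\int_{t_a}^te^{-\eta(t-t')}|k|\,dt' .
\label{fade}
\end{equation}
Take $h_0=h(t)$ and $t_a=t-\ell$. Insert Eq.~(\ref{fade}) and the bound $|v|\le C$ in the integral equation for $v$, and use $s-F=v+O(|v|^2)$. This gives
\[
s(t)=F+\frac12\int_0^\ell e^{-\Lambda r}\big(k(r)-F^2\bar k(r)\big)dr+O\big(e^{-\eta\ell}+D\min\{1,D\}\big).
\]
Replacing $h_0$ by $m_0$ inside the integral costs $O(|y|D)$, uniformly in $\omega$. Now integrate against $g$.

(ii) For real $\omega$, let $\Omega={\rm sign}(\omega)\sqrt{(\omega^2-m_0^2)_+}$, and let $\Delta\phi$ be the increment of the phase over $J$. We claim that
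\[
|\Delta\phi-\Omega L|\le C(1+Y)\Big(1+\min\big\{L,\ \big||\omega|-m_0\big|^{-1/2}\big\}\Big).
\]
The bound with $L$ is immediate from the equation of motion. For $|\omega|>m_0$, the angle $\int_0^\phi\Omega\,d\phi'/(\omega-m_0\sin\phi')$ differs from $\phi$ by at most $2\pi$. Its velocity differs from $\Omega$ by at most $|h-m_0|\sqrt{(|\omega|+m_0)/(|\omega|-m_0)}$. For $|\omega|<m_0$, every full turn crosses an arc on which $\omega-m_0\sin\phi$ opposes the motion. That arc has length at least $c_1\sqrt{m_0-|\omega|}$, and the crossing uses up at least that much of $Y$. This proves the claim.

The function $\mathcal G(\omega)=\int_J(\bar hs-m_0F(m_0,\omega))\,dt$ is bounded and holomorphic in the upper half plane. On the real axis, $\im\mathcal G=\Omega L-\Delta\phi$. Equation (\ref{fade}) with $h_0=m_0$ gives $|\mathcal G(i\eta)|\le C(1+Y)$. With respect to the Poisson measure of the point $i\eta$, the real and imaginary parts of $\mathcal G-\mathcal G(i\eta)$ have equal mean squares. By the claim, the mean of $|\mathcal G|^2$ is therefore at most $C(1+Y)^2\log(2+L)$. Finally, $g$ is bounded by a multiple of the Poisson density, and $\int_J(s-F)\,dt=\mathcal G/m_0+O(Y)$.

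(iii) Up to a constant, $\tilde\phi(t;\omega)$ differs from $\omega t$ by at most $\int|\tilde h|$. Since $g'$ is integrable, shifting the variable of integration gives the first statement. For the second, put $\Delta=\tilde\phi(t;\omega+4d)-\phi(t;\omega)$. Then $d\Delta/dt=b_1\Delta+4d+b_2$, with $|b_1|\le|\tilde h|$ and $|b_2|\le|h-\tilde h|$. Suppose $\Delta\ge0$ at the start of a step. By variation of constants, $\Delta\ge-d$ during the step, and $\Delta\ge0$ at its end, because $4e^{-1/2}>e^{1/2}$. The comparison with $\omega-4d$ is the same, and $\tilde\phi$ increases with $\omega$.\qd

We turn to the network. Write $\langle\cdot\rangle$ for the average over the sites $j$, and $\|y\|_N^2=\langle|y|^2\rangle$. Define $(\Xi x)_j=\xi_j\cdot x=\sum_\mu\xi_j^\mu x^\mu$ and $(\Xi^\dagger y)^\mu=\langle\bar\xi^\mu y\rangle$. Products and functions of vectors in $\C^N$ act site by site. Put
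\[
M=\log(1/\ep),\qquad\beta=\ep M,\qquad
\mathcal D(x)=\Xi^\dagger X(\Xi x)-\E[\bar\xi X(\xi\cdot x)] .
\]
The next lemma is a covering argument of the kind used in Ref.~\cite{bg}. The Hoeffding and Bernstein inequalities and the bounds on nets are taken from Ref.~\cite{vershynin}.

\stm{Lemma 3}{\it For small $\ep$, with high probability, $\|\Xi\|\le3/2$ and the following hold for all $x\in\C^p$ and $b\ge1$:
\begin{gather}
\|\Xi^\dagger\Xi x-x\|+\big\|\Xi^\dagger\big[(\xi^1)^2\,\overline{\Xi x}\big]-\overline{x^1}e_1\big\|\le C\beta\|x\|,\label{p1}\\
\|\mathcal D(m_0e_1+x)-\mathcal D(m_0e_1)\|\le C\beta\max\{\|x\|,\ep\}\quad(\|x\|\le1),\label{p2}\\
\big\|(|\Xi x|-b\|x\|)_+\big\|_N\le C(\beta+e^{-b})\|x\|.\label{p3}
\end{gather}}

\pf{Proof}The variables $\xi_j\cdot x$ with $\|x\|\le1$ are uniformly subgaussian. Bernstein's inequality on a $1/4$-net gives $\|\Xi\|\le3/2$. An $\ep$-net of the unit ball has at most $e^{C\alpha NM}$ points, which is less than $e^{\beta^2N/4}$ for small $\ep$.

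Let $\mathcal F(\xi^1,y)$ be Lipschitz in $y$ and vanish at $y=0$. For $x,v$ in the unit ball, the variables $\overline{\xi_j\cdot v}\,\mathcal F(\xi_j^1,\xi_j\cdot x)$ are independent and subexponential. Their average is within $C\beta$ of its mean, except with probability $4e^{-\beta^2N}$. A union bound over the net, followed by interpolation with $\|\Xi\|\le3/2$, makes this uniform in $x$ and $v$. The choices $\mathcal F=y$ and $\mathcal F=(\xi^1)^2\bar y$ give Eq.~(\ref{p1}). The choices $\mathcal F=2^n[X(m_0\xi^1+2^{-n}y)-m_0\xi^1]$, with $1\le2^n\le2/\ep$, give Eq.~(\ref{p2}).

For unit $x$ and a small constant $c_1$, we have $\E\exp[c_1(|\xi\cdot x|-b)_+^2]\le1+Ce^{-2b}$. Markov's inequality and the same net give Eq.~(\ref{p3}) for integers $b\le M$. Monotonicity in $b$ gives the other values.\qd

We shall use two consequences. First, if $\int\|x_r\|\,dr\le R$, the triangle inequality gives
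\begin{equation}
\Big\|\Big(\int|\Xi x_r|\,dr-bR\Big)_+\Big\|_N\le C(\beta+e^{-b})R .
\label{p4}
\end{equation}
With $b=M$, this shows that $\int|\Xi x_r|\,dr>2MR$ on a fraction at most $C\beta^2$ of the sites. Second, testing against unit vectors $v$ and splitting $|\Xi v|$ at the level $M$ gives
\begin{equation}
\|\Xi^\dagger y\|\le C\big(M\langle|y|\rangle+\beta^2\big)\qquad\text{if }\max_j|y_j|\le4 .
\label{p5}
\end{equation}

Let $x(t)=m_1e_1$ for $t<0$ and $x(t)=Km(t)$ for $t\ge0$. Then $h=\Xi x$ and $\|x\|\le2$. Let $A_j(t)$ be the mean response to the actual field $h_j$, started from the actual initial phase of oscillator $j$. For $t\ge0$ we have exactly
\begin{equation}
x/K=\Xi^\dagger A+W,\qquad W:=\Xi^\dagger(s-A).
\label{split}
\end{equation}
The difficulty is that $h_j$ depends on $\omega_j$, so $s_j-A_j$ is not centered. The frozen forces are
\[
f^\circ=\Xi^\dagger\big[\xi^1(F(m_0,\omega)-m_0)\big],\qquad
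f=f^\circ+\mathcal D(m_0e_1)=\Xi^\dagger\big[\xi^1F(m_0,\omega)\big]-m_0e_1 .
\]
Given $\xi^1$ and the frequencies, the $f^\mu$ with $\mu\ge2$ are independent, with variance $\langle|F|^2\rangle/N$ and fourth moment at most $2/N^2$. Hence $\|f\|^2\to\alpha q$ in probability, and similarly $\|f^\circ\|\le C\ep$ with high probability. Also $f^1\to0$. We drop $f^1$, which is smaller than all the errors below.

\stm{Lemma 4}{\it Put $w=\ep^{1/2+\kappa/3}$. For small $\ep$, with high probability, $\|W(t)\|\le w$ on $[0,2T]$, and
\[
\Big\|\int_J\big(W-e^{i\psi}f^\circ\big)dt\Big\|\le w
\]
for every $\psi$ and every interval $J\subset[0,2T]$ of length $L\le\ep^{-1/2}$ on which $\|x-m_0e^{i\psi}e_1\|\le1/L$.}

\pf{Proof}Put $\nu=\ep^{1+4\kappa/5}$. We first show that the path $x$ is close to a member of a small deterministic family.

Divide $[0,2T]$ into intervals of length $\Delta=\ep^{\kappa/10}$. Suppose that on one of them $\|x-P\|\le d_1\le2$, where $P$ is a $\C^p$-valued polynomial of degree $n$. Call site $j$ regular if $|\omega_j|\le3M/\eta$ and if $|(\Xi P)_j|\le8M$ at $n+1$ equally spaced times. By Eq.~(\ref{p4}) and the decay of $g$, the other sites form a fraction at most $C_n\beta^2$.

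At a regular site, $|(\Xi P)_j|\le C_nM$ on the whole interval. Solve Eq.~(\ref{ric}) there in the field $(\Xi P)_j$, starting from the true value of $s_j$. By Gronwall's inequality, the result is within $2\int|h_j-(\Xi P)_j|\,dt$ of $s_j$. After $\lceil30/\kappa\rceil$ Picard iterations, it is also within $\ep^2$ of a polynomial whose degree depends only on $n$ and $\kappa$. Apply $K\Xi^\dagger$ to these polynomials, and bound the remaining sites by Eq.~(\ref{p5}). We obtain a new polynomial within $C\Delta d_1+C_n\ep^2M^3$ of $x$.

Start from $P=0$ and repeat this $\lceil20/\kappa\rceil$ times. Then round the values of the final polynomial at its interpolation nodes to an $\ep^2$-net. Thus
\[
\sup_t\|x(t)-\tilde x(t)\|\le C\ep^2M^3
\]
for some $\tilde x$ in a deterministic family $\mathcal N$. Its members equal $m_1e_1$ for $t<0$, are bounded by 3, and satisfy $\log|\mathcal N|\le CpMT/\Delta\le\nu N$.

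Condition on the patterns and the initial phases. For fixed $\tilde x\in\mathcal N$, let $\tilde s_j$, $\tilde A_j$ and $\tilde W$ be the quantities produced by the field $\tilde h=\Xi\tilde x$. The $\tilde s_j$ are independent, with means $\tilde A_j$. Each probabilistic bound below fails with probability at most $Ce^{-10\nu N}$. It therefore holds simultaneously for all $\tilde x\in\mathcal N$, for all $v$ in a $1/2$-net of the unit sphere, and for all times and angles on grids of mesh $\ep^2$. The grids suffice because $s,\tilde s,A,\tilde A$ are Lipschitz in time in the norm $\|\cdot\|_N$, with a bounded constant.

To compare $W$ with $\tilde W$, use steps of length $1/(12M)$ and put $d=C\ep^2M^4$. By Eq.~(\ref{p4}), the hypotheses of Lemma 2(iii) hold on all steps, outside a fraction $CTM\beta^2\le\nu$ of the sites. Where they hold, $|s_j-\tilde s_j|\le\Gamma_j(t,\omega_j)$ and $|A_j-\tilde A_j|\le\int g\Gamma_j\,d\omega$. The functions $\Gamma_j$ depend on $\tilde x$ but not on $x$, and $\langle\int g\Gamma\,d\omega\rangle\le CdT\le\nu$. The Chernoff bound gives $\langle\Gamma_j(t,\omega_j)\rangle\le C\nu$. By Eq.~(\ref{p5}), then,
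\[
\|W(t)-\tilde W(t)\|\le CM\nu .
\]
Hoeffding's inequality for $\langle\overline{\Xi v}\,(\tilde s-\tilde A)\rangle$ gives $\|\tilde W(t)\|\le C\sqrt\nu$. This proves the first assertion.

For the second, put $V_j=\int_J(\tilde s_j-e^{i\psi}\xi_j^1F(m_0,\omega_j))\,dt$. Then
\[
\int_J(\tilde W-e^{i\psi}f^\circ)\,dt=\Xi^\dagger(V-\E V),\qquad|V_j|\le2L .
\]
We need only the paths with $\|\tilde x-m_0e^{i\psi}e_1\|\le2/L$ on $J$. For these, Lemma 2(ii), applied at each site after a rotation by $e^{-i\psi}\bar\xi_j^1$, gives $\langle\E|V|^2\rangle\le CM$. In $\langle\overline{\Xi v}\,(V-\E V)\rangle$, the sites with $|\Xi v|>2M$ contribute at most $CLM\beta^2$, by Eqs.~(\ref{p4}) and (\ref{p5}). By Bernstein's inequality, the others contribute at most $C(\sqrt{M^3\nu}+ML\nu)$. Since $L\le\ep^{-1/2}$, these terms and the comparison error $CLM\nu$ are all $o(w)$.\qd

From now on we work on the events of Lemmas 3 and 4, and the argument is deterministic. Let $\bchi$ act as $\chi_\parallel$ on $\re x^1$, as $\chi_\perp$ on $\im x^1$, and as $\chi_0$ on the other components. Define $\btau$ likewise, and put
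\[
G(x)=(K-1)m_0e_1+\E[\bar\xi X(\xi\cdot x)]-x+f .
\]
A common rotation of all phases lets us center the next lemma at any point $m_0e^{i\psi}e_1$.

\stm{Lemma 5}{\it Let $\sqrt\ep\le\rho\le\delta_0$, with $\delta_0$ a small constant, and let $\ell=\log^2(1/\rho)$. Let $t\ge0$, and suppose that $\|x-m_0e_1\|\le\rho$ on $[t-\ell,t]$. With $\osc(t)=\sup_{0\le r\le\ell}\|x(t-r)-x(t)\|$,
\begin{equation}
\int_0^\ell\bchi(r)\big[x(t)-x(t-r)\big]dr=G(x(t))+W(t)-f^\circ+O\big(\ell^3\rho\osc(t)+\rho^{5/2}\big).
\label{vol}
\end{equation}}

\pf{Proof}Apply Lemma 2(i) at site $j$ to the field $\bar\xi_j^1h_j$, and put $B_j=D_j+|y_j|$. For small $\rho$,
\[
D\min\{1,B\}+{\bf1}_{|y|>1}\le6\ell^2\rho D+4(B-3\ell^2\rho)_+ .
\]
We have $\|D\|_N\le2\ell\osc(t)$. By Eq.~(\ref{p4}) with $b=\ell$ and $R=3\ell\rho$, the last term has norm at most $C\ell\rho(\beta+e^{-\ell})$. This is $O(\rho^{5/2})$, since $\beta\le\rho^{9/5}$.

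The linear term of Lemma 2(i) has the integrand $\chi_0k+\frac12(\chi_\parallel-\chi_\perp)\bar k$. By Eq.~(\ref{p1}), its contribution to $\Xi^\dagger A$ is minus the left side of Eq.~(\ref{vol}), up to $O(\beta\rho)$. By Eq.~(\ref{p2}),
\[
\Xi^\dagger X(\Xi x)=\E[\bar\xi X(\xi\cdot x)]+f-f^\circ+O(\beta\rho).
\]
Insert these in Eq.~(\ref{split}), and use $x-x/K=(K-1)m_0e_1+O(\ep\rho)$.\qd

\pf{Proof of Theorem 1}Write $x=(m_0+u+iv,\,z)$, within distance $\rho$ of $m_0e_1$. Insert $y=u+iv+\bar\xi^1\sum_{\mu\ge2}\xi^\mu z^\mu$ in Eq.~(\ref{taylor}). Since $\E(\re y)^2=u^2+\|z\|^2/2$ and $\E[\bar\xi^\mu\xi^1(\re y)^2]=uz^\mu$ for $\mu\ge2$,
\begin{equation}
G(x)=\Big(\ep m_0-c\big(u^2+\tfrac12\|z\|^2\big),\ f-cuz\Big)+O(\rho^3).
\label{force}
\end{equation}
When the phases are rotated so that $v=0$, these $u$ and $z$ are the variables of Eq.~(\ref{ope}). In that frame let $R=\sqrt\ep+(u^2+\|z\|^2)^{1/2}$, and put $\gamma=\kappa/6$.

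We first derive Eq.~(\ref{ope}). Call $(t_0,\rho)$ {\it admissible} if $0\le t_0\le T$, $3R(t_0)\le\rho\le\delta_0$, and $\|x-x(t_0)\|\le\rho/3$ on $[t_0-3\ell,t_0]$. Given such a pair, rotate so that $x^1(t_0)>0$, and let $L=\rho^{\gamma-1}$. Let $t_1\le t_0+L$ be maximal with $\|x-m_0e_1\|\le\rho$ on $[t_0,t_1]$.

Let $y$ equal $x-m_0e_1$ from time $t_0-3\ell$ on, and zero before. Put $n=y-\bchi*y$. Before $t_0-2\ell$ we have $n=O(\rho)$. On $[t_0-2\ell,t_1]$, since each kernel has integral one, $n$ equals the left side of Eq.~(\ref{vol}) up to $O(\rho^3)$. That side vanishes for $t<0$. For $t\ge0$ we use Lemma 5 and $\|W\|\le w\le\rho^{1+4\gamma}$. Thus $\|n\|\le2\rho^{1+4\gamma}$ on $[t_0-2\ell,t_1]$. Equation (\ref{res}) now gives, for $t_0\le t\le t_1$,
\[
\osc(t)\le C\ell\rho^{1+4\gamma}+C\rho e^{-\eta'\ell}\le\rho^{1+3\gamma}.
\]
Integrate Eq.~(\ref{vol}) from $t_0$ to $t$. On the left use
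\[
\int_{t_0}^t[x(t')-x(t'-r)]\,dt'=r\big[x(t)-x(t_0)+O(\rho^{1+3\gamma})\big],
\]
and on the right use the second assertion of Lemma 4. The result is
\begin{equation}
\btau\,[x(t)-x(t_0)]=\int_{t_0}^tG(x)\,dt'+O(\rho^{1+3\gamma}).
\label{step}
\end{equation}
Since $G=O(\rho^2)$, the path moves by $O(\rho^{1+\gamma})$. Hence $t_1=t_0+L$ by continuity, and $G$ varies by $O(\rho^{2+\gamma})$. By Eqs.~(\ref{force}) and (\ref{step}), $\im x^1(t_1)=O(\rho^{1+2\gamma})$. Restoring the frame $v=0$ therefore changes $(u,z)$ by only $O(\rho^{2+2\gamma})$. The difference quotient of $(u,z)$ over $[t_0,t_1]$ thus satisfies Eq.~(\ref{ope}) with error $O(\rho^{2+\gamma})$.

If $t_1\le T$ and $R(t_1)\le\delta_0/3$, then $(t_1,\max\{3R(t_1),\rho/2\})$ is again admissible, and we repeat the step. The scale $\rho$ is halved until it equals $3R$, which takes a time at most $\ep^{-1/2}$. After that it stays equal to $3R$. Interpolate $(u,z)$ linearly between the steps. Once $\rho=3R$, and as long as $R\le\delta_0/4$ and $t\le T$, the interpolation is within $CR^{1+\gamma}$ of the true path and solves Eq.~(\ref{ope}) with error $O(R^{2+\gamma})$. Below, $u$ and $z$ denote this interpolation.

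When the pattern is presented with strength $m_1=m_0+u_0\sqrt\ep$, Lemma 2(i) gives $A_j(0)=\xi_j^1X(m_1)+O(e^{-\eta t_s})$. By Eq.~(\ref{split}), $x(0)=m_1e_1+O(w)$. So $(0,3R(0))$ is admissible, and the equations hold from $t=0$.

The right sides of Eq.~(\ref{ope}) form the gradient of
\[
H=\ep m_0u-c\Big(\frac{u^3}3+\frac{u\|z\|^2}2\Big)+\re(\bar f\cdot z).
\]

(a) Measure $u$ and $z$ in units of $\sqrt\ep$, and time in units of $\ep^{-1/2}$. Equation (\ref{ope}) keeps its form with $\ep$ replaced by one, and $\|f\|^2\to aq$. The error is $O(\ep^{\gamma/2})$ on bounded sets. Consider the unperturbed system with $\|f\|^2=aq$. Along the solution from $(u_0,0)$, the vector $z$ stays a nonnegative multiple of $f$. The rectangle $u_*\le u\le u_0$, $0\le\|z\|\le\sqrt{Q_*}$ is forward invariant, as the signs on its four sides show. The only critical point of $H$ in it is the corner $(u_*,\sqrt{Q_*})$, so the solution converges to that point.

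There the Hessian of $H$ is
\[
-c\begin{pmatrix}2u_*&\sqrt{Q_*}\\ \sqrt{Q_*}&u_*\end{pmatrix}
\]
in the plane of the motion, and $-cu_*$ in all other directions. It is negative definite uniformly in $p$, because $2u_*^2>Q_*$. Use Gronwall's inequality up to a large fixed time and exponential stability afterwards. The perturbed solution then stays within $o(1)$ of the unperturbed one for the whole time interval. Since $K|m^1|=m_0+u$ and $K^2\sum_{\mu\ge2}|m^\mu|^2=\|z\|^2$, this proves (a).

(b) We have
\[
\|\nabla H\|\ge\max\Big\{\big|\ep m_0-c(u^2+\tfrac12\|z\|^2)\big|,\ \big|\,\|f\|-c|u|\|z\|\,\big|\Big\}.
\]
On the ellipse where the first term vanishes, $c|u|\|z\|\le\ep m_0/\sqrt2=\ep\sqrt{a_cq}$. For $a>a_c$ the two terms thus have no common zero. By scaling, $\|\nabla H\|\ge c_1R^2$. Also $|H|\le CR^3$. If $\delta_0$ is small, the error in Eq.~(\ref{ope}) is dominated, and
\[
\frac{dH}{dt}\ge c_2R^4\ge c_3\big(\ep^2+|H|^{4/3}\big).
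\]
This can hold for a time at most $c_3^{-1}\int_{-\infty}^\infty dH/(\ep^2+|H|^{4/3})=C\ep^{-1/2}$.

Let $\delta\le\delta_0/12$, and suppose that $m$ stays within $\delta$ of $m_0e^{i\psi}e_1$ on some interval. There $R\le3\delta$. A bounded time after the start of the interval, the scale $\rho=12\delta$ is admissible. The interval therefore has length at most $C\ep^{-1/2}$, which is the first assertion.

If the pattern is presented as in (a), the same bound shows that $R$ reaches $\delta_0/4$ by time $C\ep^{-1/2}$. For $R\ge C_1\sqrt\ep$, with $C_1$ large, Eq.~(\ref{ope}) gives $du/dt\le-c_4R^2$ and $|dR/dt|\le CR^2$. During the last passage of $R$ from $C_1\sqrt\ep$ to $\delta_0/4$, the variable $u$ falls by at least $c_5\delta_0$, from a value at most $C_1\sqrt\ep$. Taking $\delta$ smaller if necessary completes the proof.\qd

\pf{Proof of Theorem 2}Here $L=\ep^{-2/5}$ and $w=\ep^{19/30}$. Take $\rho=\sqrt\ep$, and put $y=x-m_0e_1$, which vanishes for $t<0$. As before, $y(0)=O(w)$. Let $t_1\le L$ be maximal with $S:=\sup_{[0,t_1]}\|y\|\le\rho$. Now $G=(\hat{\bchi}(0)-1)y+f+O(\|y\|^2)$, so Lemma 5 becomes
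\begin{equation}
y-\bchi*y=f+W-f^\circ+O\big(\ell^3\rho S+\rho^{5/2}\big)\qquad(0\le t\le t_1).
\label{lin}
\end{equation}
Apply Eq.~(\ref{res}). The integral term occurs only for $\im y^1$, where $f$ does not contribute and Lemma 4 bounds the integral of $W-f^\circ$. Hence $S\le Cw+CL(\ell^3\rho S+\rho^{5/2})$. Since $L\ell^3\rho\to0$ and $L\rho^{5/2}\le w$, we get $S\le Cw$, and so $t_1=L$.

Average the components $\mu\ge2$ of Eq.~(\ref{lin}) over $[0,L]$. With $\hat\chi_0(0)=U$, this gives
\[
\frac{1-U}L\int_0^L(m^\mu)_{\mu\ge2}\,dt=f+O\big(w/L+\ell^3\rho w+\rho^{5/2}\big)=f+o(\ep).
\]
The theorem follows from $\|f\|^2\to\alpha q$.\qd

Three limits of these results should be kept in mind. The capacity (\ref{cap}) is exact only to leading order in $\ep$. Retrieval is proved for a diverging number of relaxation times, but not forever. Theorem 1(b) shows that the synchronized retrieval state is destroyed, but not where the network goes afterwards. We also leave open the capacity for unimodal densities, where the transition is continuous. There $q\propto\ep^{1/2}$, and balancing the crosstalk $\alpha q/(1-U)^2$ against $m_0^2\propto\ep$ suggests $\alpha_c\propto\ep^{5/2}$, whereas unit weight gives $\ep^3$. Our estimates do not reach that scale.

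The model was proposed in Ref.~\cite{ako} partly as a test of the idea that the brain codes information in synchronized populations \cite{ps}. Our results give synchrony a precise role in it. The drifting oscillators add nothing to the recalled signal, but their share of the static crosstalk is also reduced, in proportion to the square of their time-averaged output. When few oscillators are locked, this reduction is large. Near a first-order threshold, a small synchronized population can then hold far more patterns than it could if all oscillators interfered equally.

\end{document}
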